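# Batch Replication Is Nearly Bayes-Optimal for Every Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian prior and a horizon determine a best possible policy for Bayesian optimization. This policy *(a)* solves a dynamic program that no known algorithm solves efficiently and *(b)* must wait for each observation before choosing the next query. For correlated priors, it has been open whether any tractable policy has comparable regret. We answer this question up to logarithmic factors with *Batch Thompson Design with Replication* (BTDR), which has two variants. BTDR-Convex uses Thompson samples to assign an *effective noise variance* to every input, and replicates each input accordingly. For every centered Gaussian prior on $K$ inputs and every horizon $T$, it runs in polynomial time, uses $O(\log^2(KT))$ batches, and has Bayesian regret at most $O((1+\kappa)\log^4(KT))$ times that of the *optimal fully sequential policy*. Here $\kappa$ is the largest signal-to-noise ratio of one observation. BTDR-Exact removes $\kappa$ at the price of more computation. Both variants allow heteroscedastic noise and extend to arbitrary prior means. In contrast, Thompson sampling can lose a polynomial factor, and any polylogarithmic guarantee needs $\Omega(\log T/\log\log T)$ batches.

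## 1 Introduction

*Bayesian optimization* (BO) places a Gaussian prior on an unknown objective and uses noisy evaluations to search for its maximum. Once the prior and the horizon are fixed, the smallest achievable expected regret is a well-defined number, and dynamic programming describes a policy that achieves it. This decision-theoretic view goes back to the beginnings of the field [16]. Since the dynamic program ranges over all posterior distributions, practical algorithms use optimism [21], Thompson sampling (TS) [18], information ratios [19] or limited lookahead [6, 13] instead.

The known guarantees for these algorithms do not say how much is lost by this substitution. General bounds, such as those based on the maximum information gain, can be far above the optimal regret for a given prior. Nearly matching upper and lower bounds are available for special families of priors (Sec. 6). This leaves two questions. *(a) Is there a polynomial-time policy whose regret is close to the Bayes-optimal regret for every Gaussian prior and every finite horizon? (b) Can such a policy make its queries in a few parallel batches?*

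We give positive answers up to logarithmic factors, assuming for (a) that the signal-to-noise ratio is bounded. We use Thompson samples and replicated batches, as does the BTS-RED framework of Dai et al. [5]. It selects inputs by TS and replicates an input $x$ about $\sigma^2(x)/R^2$ times, so that each averaged observation has a prescribed *effective noise variance* $R^2$. The value of $R^2$ is chosen by minimizing a regret bound. We also treat the effective noise variance as the decision variable, but choose it separately for every input and batch. The expected reduction in the regret of TS is a concave function of the precisions $1/R^2(x)$, so this choice is a convex program (Sec. 3.1).

Our main technical result is that *a sequential experiment remains useful when it is replicated non-adaptively*. Suppose that some policy has small regret. Run it on a simulated objective, stop it at a suitable time, and repeat its queries on the real objective in a single batch. We show that this batch is cheap and removes an inverse-logarithmic fraction of the regret of TS. A polylogarithmic number of well-chosen batches therefore competes with every policy (Secs. 3.2 and 4). Sec. 5 shows that TS itself has no such guarantee and that the number of batches must grow with $T$.

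## 2 Background

Let $\mathcal X$ be a set of $K\ge2$ inputs; continuous domains are treated in Corollary 3.2. The objective is $f\sim P_0=\mathcal N(\mu_0,\Sigma_0)$, where $\Sigma_0$ is any covariance matrix. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2(x))$ noise. The prior, the variances $\sigma^2(x)>0$ and the horizon $T$ are known.

Let $x^*$ be the maximizer of $f$, with ties broken in a fixed order, and let $\operatorname{gap}(x)=f(x^*)-f(x)$. For a possibly randomized policy $\pi$ with queries $x_1,\dots,x_T$, define
$$
\mathrm{BR}_T(\pi;P)=\mathbb E_{f\sim P}\sum_{t=1}^T\operatorname{gap}(x_t),
\qquad
\mathrm{OPT}_T=\inf_\pi \mathrm{BR}_T(\pi;P_0).
$$
Every replication counts as a query and incurs regret. A *batch* is a set of queries chosen before any of their outcomes is seen. We describe it by a *design* $n\in\mathbb Z_{\ge0}^{\mathcal X}$, where $n_x$ is the number of replications of $x$.

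Two parameters of the problem appear in our bounds:
$$
\kappa=\max_x\frac{\Sigma_0(x,x)}{\sigma^2(x)},
\qquad
D=\max_{x,x'}\sqrt{\operatorname{Var}_{P_0}\big(f(x)-f(x')\big)}.
$$
We assume $D>0$, since otherwise $x^*$ is known in advance. In the usual setting of a bounded kernel and a fixed noise level, $\kappa$ is a constant.

For a Gaussian law $P=\mathcal N(\mu,\Sigma)$, let $\hat x$ maximize $\mu$, and define
$$
\Delta(x)=\mu(\hat x)-\mu(x),\qquad s(P)=\mathbb E\operatorname{gap}(\hat x),\qquad r(P)=\mathbb E\big[f(x^*)-\mu(x^*)\big].
$$
A query at $x$ has expected regret $s+\Delta(x)$. A query chosen by TS has expected regret $r=s+\mathbb E\Delta(x^*)\ge s$.

Write $f=\mu+A\xi$ with $AA^\top=\Sigma$ and $\xi\sim\mathcal N(0,I_K)$, and let $a_x^\top$ be row $x$ of $A$. For a vector of precisions $p\in\mathbb R_{\ge0}^{\mathcal X}$, put
$$
Q(p)=I-\Big(I+\sum_xp_xa_xa_x^\top\Big)^{-1},\qquad
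W=\mathbb E\big[a_{x^*}\xi^\top\big],\qquad
J(p)=\operatorname{tr}\big(WQ(p)\big).
$$
A design $n$ has the precision vector $n/\sigma^2=(n_x/\sigma^2(x))_x$. Appendix A shows that $\operatorname{tr}W=r$, that $J$ is concave, and that executing $n$ lowers $r$ by exactly $J(n/\sigma^2)$ in expectation.

## 3 BTDR-Convex

### 3.1 The Algorithm

The algorithm takes a tolerance $\varepsilon\in(0,D]$ and sets
$$
L=\big\lceil16\log(KTD/\varepsilon)\big\rceil\ge12,\qquad N=\big\lceil(KTD/\varepsilon)^2\big\rceil. \tag{1}
$$
To *commit* means to spend all remaining queries on the current $\hat x$. Execution ends as soon as $T$ queries have been made.

**Algorithm 1 (BTDR-Convex).** For $i=1,\dots,L^2$, do the following with the current posterior $\mathcal N(\mu,\Sigma)$.

1. Draw independent $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_K)$. Let $x^{(j)}$ maximize the Thompson sample $\mu+A\xi_j$.
2. Let $\widehat W$ be the symmetric positive semidefinite matrix nearest in Frobenius norm to $\frac1N\sum_j(a_{x^{(j)}}-a_{\hat x})\xi_j^\top$. Put $\hat r=\operatorname{tr}\widehat W$. If $\hat r=0$, commit.
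3. For the budgets $\mathbb B=2^{-j}T\hat r$, $j=\lceil\log_2T\rceil,\dots,1,0$, solve the following program to additive accuracy $\hat r/(24L)$:
$$
\max_{p\ge0}\ \operatorname{tr}\big(\widehat WQ(p)\big)
\quad\text{subject to}\quad
\sum_xp_x\big(\sigma^2(x)+\Sigma(x,x)\big)\big(\hat r+\Delta(x)\big)\le\mathbb B. \tag{2}
$$
4. Accept the solution $p$ for the smallest budget whose solution has value at least $\hat r/(8L)$. If there is none, commit.
5. Put $R^2(x)=1/p_x$ and
$$
\bar n_x=\frac{\sigma^2(x)+\Sigma(x,x)}{R^2(x)}, \tag{3}
$$
with $\bar n_x=0$ if $p_x=0$. Round each $\bar n_x$ independently to $n_x\in\{\lfloor\bar n_x\rfloor,\lceil\bar n_x\rceil\}$ so that $\mathbb En_x=\bar n_x$.
6. Query every $x$ exactly $n_x$ times in one batch, and update the posterior.

After the last iteration, commit.

Each iteration looks for a cheap batch that removes about a $1/(8L)$ fraction of the regret of TS. The budget is measured in units of regret. An input that is certainly suboptimal can therefore be selected if it is sufficiently informative.

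Rule (3) resembles the replication rule of [5]. We cannot round upwards, because (2) may assign tiny precisions to many inputs. Random rounding avoids this cost but adds variance, and the term $\Sigma(x,x)$ in (3) compensates for it (Lemma A.2).

### 3.2 Theoretical Analysis of BTDR-Convex

The following theorem is proved in Appendix B.

**Theorem 3.1 (BTDR-Convex).** *For every Gaussian prior, noise variance function, horizon $T$ and tolerance $\varepsilon\in(0,D]$, Algorithm 1 uses at most $L^2+1$ batches and satisfies*
$$
\mathrm{BR}_T\le106\,(1+\kappa)\,L^4\,\mathrm{OPT}_T+36\,L^3\varepsilon .
$$
*In particular, if $\varepsilon\le s(P_0)$, then*
$$
\mathrm{BR}_T\le110\,(1+\kappa)\,L^4\,\mathrm{OPT}_T. \tag{4}
$$
*The number of real arithmetic operations and random draws is polynomial in $K$, $T$ and $D/\varepsilon$.*

**Centered Priors.** Suppose that $\mu_0$ is constant. Restricting the maximum of $f$ to a pair of inputs that attains $D$ gives $s(P_0)\ge D/\sqrt{2\pi}$. We may therefore take $\varepsilon=D/3$. Then (4) holds with $L=\lceil16\log(3KT)\rceil$, and the running time is polynomial in $K$ and $T$. There is no additive term, and no assumption on the covariance beyond the value of $\kappa$.

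**General Prior Means.** The choice $\varepsilon=\max_x\mathbb E(f(x)-f(\hat x))_+$ has a closed form and always gives (4). It is very small compared with $D$ only if the first query already has very small expected regret. In that case one may prefer the additive bound with $\varepsilon=D/T$.

**Outline of the Analysis.** Lemma B.1 shows that a nearly optimal input, even one selected with knowledge of $f$, is nearly optimal for the posterior mean up to a factor $L$. Lemma B.2 applies this after an arbitrary sequential experiment, to the maximizer of a copy of $f$ in which the learned component has been resampled. The expected gap of this maximizer *equals* the value $J$ of repeating the experiment in one batch. Lemma B.3 stops the experiment early so that the repetition is cheap. The competing policy is used only in this argument, and the algorithm never computes it.

**Continuous Domains.** Since $K$ enters the ratio through its logarithm, discretization gives a guarantee for every Hölder continuous kernel, stationary or not (proof in Appendix D).

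**Corollary 3.2.** *Let $f$ be a continuous centered Gaussian process on $[0,1]^d$ with $\operatorname{Var}f(x)\le1$ and $\mathbb E(f(x)-f(x'))^2\le C_0\|x-x'\|^{2\alpha}$, where $\alpha\in(0,1]$. Let the noise variance be $\sigma^2$ and let $T\ge2$. Algorithm 1, run with $\varepsilon=D/3$ on a uniform grid of $\lceil T^{4/\alpha}\rceil^d$ points, satisfies*
$$
\mathrm{BR}_T\le C(1+\sigma^{-2})\Big(\frac d\alpha\log T\Big)^4\Big(\mathrm{OPT}_T+\frac{C'}T\Big).
$$
*Here both regrets refer to the whole cube, $C$ is absolute, and $C'$ depends only on $d,\alpha,C_0,\sigma$.*

## 4 BTDR-Exact

The factor $1+\kappa$ comes only from rounding. BTDR-Exact replaces (2) by a linear program over probability distributions $\nu$ on the designs with $\sum_xn_x\le T$:
$$
\max_\nu\ \mathbb E_{n\sim\nu}\operatorname{tr}\big(\widehat WQ(n/\sigma^2)\big)
\quad\text{subject to}\quad
\mathbb E_{n\sim\nu}\sum_xn_x\big(\hat r+\Delta(x)\big)\le\mathbb B. \tag{5}
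$$
In step 5 it draws $n$ from the accepted $\nu$. The program has exponentially many variables, but it gives a bound that is uniform over all noise levels (proof in Appendix C).

**Theorem 4.1 (BTDR-Exact).** *BTDR-Exact uses at most $L^2+1$ batches and satisfies both regret bounds of Theorem 3.1 with $1+\kappa$ replaced by $1$.*

Thus, for every centered Gaussian prior and every noise variance function, $O(\log^2(KT))$ batches achieve the regret of the best sequential policy up to a factor $O(\log^4(KT))$.

## 5 Examples

In both examples $\theta\sim\mathcal N(0,1)$ and the noise variance is $1$, so $\kappa=1$. The proofs are in Appendix E.

**Improvement over Thompson Sampling.** TS is known to neglect informative but suboptimal actions [15, 19]. The following Gaussian instance quantifies the loss.

**Proposition 5.1.** *Let $T\ge2$ and $f=\big(\theta/\sqrt T,\ -\theta/\sqrt T,\ \theta-2\sqrt{\log T}\big)$. Then $\mathrm{OPT}_T=O(T^{1/4}\sqrt{\log T})$, while TS has Bayesian regret at least $\sqrt T/5-2$.*

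On this instance (4) holds with $L=O(\log T)$, so BTDR-Convex has regret $O(T^{1/4}\log^{9/2}T)$.

**Necessity of Many Batches.** The next bound allows the batch sizes to be chosen adaptively.

**Proposition 5.2.** *Let $f=(\theta,-\theta)$. Then $\mathrm{OPT}_T=O(\log T)$. Every policy with at most $M\le\log_2T$ batches has Bayesian regret at least $c\,T^{1/M}/M^3$, where $c>0$ is absolute.*

A polylogarithmic ratio therefore requires $M=\Omega(\log T/\log\log T)$.

## 6 Related Works

For independent arms, the Gittins index solves the discounted problem [8], and Lai [14] gave asymptotically Bayes-optimal policies for a fixed prior. Guha and Munagala [10] studied approximation ratios for the expected number of suboptimal pulls, and proved a constant ratio for TS with two independent arms. This is the closest earlier guarantee in form that we know. For correlated priors, lookahead methods [6, 13] approximate the dynamic program without bounding the regret ratio, and standard myopic rules can be arbitrarily suboptimal when evaluation costs differ [2]. To our knowledge, Theorem 3.1 gives the first polylogarithmic ratio for arbitrary Gaussian priors.

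General regret bounds for BO are stated through information gain or information ratios [18, 19, 21]. Scarlett [20] gave nearly matching bounds for smooth stationary priors in one dimension. High-probability $\widetilde O(\sqrt T)$ bounds for squared exponential and sufficiently smooth Matérn kernels were later proved in higher dimensions [12, 22]; see also [26]. Zhu, Duchi and Van Roy [25] refined the dependence on the prior in linear-Gaussian bandits. These works give explicit rates for particular families, in several cases with smaller logarithmic factors than ours. Our bound follows the optimal regret of each individual prior, whatever its rate.

In the frequentist setting, instance-optimal regret for linear bandits is known asymptotically [15], and finite-time versions carry additional instance-dependent terms [23]. Experimental design with gap-weighted costs, as in (2), was used in [24]. The objective of (2) is a weighted Bayesian A-optimality criterion [3].

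Turning an adaptive policy into a non-adaptive one by sampling one of its paths is a technique from stochastic probing [11]. Approximation guarantees for adaptive and few-round policies have been obtained under submodularity assumptions [1, 9]. We use a Gaussian resampling identity in their place. The translation argument in Lemma B.1 is a multiplicative version of the argument behind Nazarov's inequality [4, 17]. The proof of Proposition 5.2 follows the method of [7].

## 7 Conclusion

We have shown that choosing effective noise variances from Thompson samples, and replicating inputs to attain them, gives nearly Bayes-optimal regret for every Gaussian prior in polylogarithmically many batches. The result has several limitations. The polynomial-time guarantee loses a factor $1+\kappa$, and its running time is polynomial in the number of inputs, hence exponential in the dimension of a grid. The prior and the noise variances must be known. The constants are large, and we make no empirical claims. The best power of the logarithm, and the dependence on $\kappa$ achievable in polynomial time, remain open.

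## Appendix A. The Posterior and the Value of a Batch

Let $f=\mu+A\xi$. Suppose that a policy is stopped at a bounded stopping time, having made $n_x$ queries at $x$ with average outcome $\bar y_x$. Its choices depend on $\xi$ only through past observations. Hence, with $Q=Q(n/\sigma^2)$, the posterior of $\xi$ is
$$
\mathcal N(m,\,I-Q),\qquad m=(I-Q)\sum_x\frac{n_x}{\sigma^2(x)}\,a_x\big(\bar y_x-\mu(x)\big). \tag{6}
$$
Posterior covariances are dominated by $\Sigma_0$. In particular, every posterior satisfies $\Sigma(x,x)\le\kappa\sigma^2(x)$ and $\|a_x-a_{x'}\|\le D$.

**Lemma A.1.** *The matrix $W$ is symmetric positive semidefinite, $\operatorname{tr}W=r(P)$, and $J$ is concave. If $P'$ is the posterior after a fixed design $n$, then $\mathbb E\,r(P')=r(P)-J(n/\sigma^2)$.*

*Proof.* The function $F(z)=\max_x(\mu(x)+a_x^\top z)$ is convex and Lipschitz, and $\nabla F(\xi)=a_{x^*}$ almost surely. The function $z\mapsto\mathbb EF(\xi+z)$ is smooth and convex. Its gradient is $\int\nabla F(u)\varphi(u-z)\,du$, where $\varphi$ is the standard Gaussian density. Its Hessian at zero is therefore $\mathbb E[\nabla F(\xi)\xi^\top]=W$, which proves the first claim. Moreover, $\operatorname{tr}W=\mathbb E[a_{x^*}^\top\xi]=r(P)$. Matrix inversion is operator convex, so $Q$ is concave in the semidefinite order and $J$ is concave.

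For a fixed design, (6) gives $\mathbb E[m\mid\xi]=Q\xi$. Since $x^*$ is a function of $\xi$,
$$
\mathbb E\,r(P')=\mathbb E\big[a_{x^*}^\top(\xi-m)\big]=r(P)-\mathbb E\big[a_{x^*}^\top Q\xi\big]=r(P)-\operatorname{tr}(WQ).\qquad\square
$$

The next lemma shows that the replication rule (3) delivers the intended effective noise variances on average.

**Lemma A.2.** *The design $n$ drawn in step 5 satisfies $\mathbb E\,Q(n/\sigma^2)\succeq Q(p)$. Consequently, $\mathbb E\,J(n/\sigma^2)\ge J(p)$.*

*Proof.* For every vector $u$, the ridge regression identity gives
$$
u^\top\big(I-Q(p)\big)u=\min_w\Big\{\Big\|u-\sum_xw_xa_x\Big\|^2+\sum_x\frac{w_x^2}{p_x}\Big\},
$$
where the sums range over the inputs with $p_x>0$. Let $w$ attain the minimum. In the same identity for $n/\sigma^2$, use the weights $w_xn_x/\bar n_x$. The $n_x$ are independent with mean $\bar n_x$ and variance at most $\bar n_x$. Therefore
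$$
\mathbb E\,u^\top\big(I-Q(n/\sigma^2)\big)u
\le\Big\|u-\sum_xw_xa_x\Big\|^2+\sum_xw_x^2\,\frac{\|a_x\|^2+\sigma^2(x)}{\bar n_x}.
$$
Since $\|a_x\|^2=\Sigma(x,x)$, the last fraction equals $1/p_x$ by (3). The right side is thus $u^\top(I-Q(p))u$. $\square$

## Appendix B. Proof of Theorem 3.1

Put $\eta=\varepsilon/T$. By (1),
$$
KDe^{-L/16}\le\eta,\qquad KD/\sqrt N\le\eta. \tag{7}
$$
In Lemmas B.1–B.3, $P$ is any Gaussian law whose covariance is dominated by $\Sigma_0$. The symbols $s,r,\Delta,J$ refer to $P$.

We first compare near-optimality for $f$ with near-optimality for its mean.

**Lemma B.1.** *Let $Y$ be a random input with an arbitrary joint distribution with $f\sim P$. Then*
$$
\mathbb E\Delta(Y)\le L\big(2s+\eta+\mathbb E\operatorname{gap}(Y)\big).
$$
*In particular, taking $Y=x^*$ gives $r\le L(3s+\eta)$.*

*Proof.* Write $Z_y=f(y)-f(\hat x)=g_y-\Delta(y)$, where $g_y$ is centered Gaussian with standard deviation $v_y\le D$. Then $Z_{\hat x}=0$ and $s=\mathbb E\max_yZ_y$. We will show that
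$$
\mathbb E\max_y\big(Z_y+\Delta(y)/L\big)\le3s+\eta. \tag{8}
$$
The lemma follows from (8), because $\mathbb EZ_Y=s-\mathbb E\operatorname{gap}(Y)$.

Let $B=\sqrt{L/2}\ge1$ and $\delta=B/L=1/(2B)$. Fix $u>0$. For $v_y>0$, write $g_y=v_y\langle e_y,\xi\rangle$ with a unit vector $e_y$, and put $b_y=(\Delta(y)+u)/v_y$. Define
$$
\mathcal I=\{y:v_y>0,\ b_y\le B\},\qquad U=\max_{y\in\mathcal I}\big(\langle e_y,\xi\rangle-b_y\big),
$$
with $U=-\infty$ if $\mathcal I$ is empty. Note that $U>0$ implies $\max_yZ_y>u$.

Suppose that $Z_y+\Delta(y)/L>u$. Then $g_y>u$, so $v_y>0$, and $\langle e_y,\xi\rangle>(1-1/L)b_y$. If $y\in\mathcal I$, it follows that $U>-\delta$. Otherwise $g_y>Bv_y/2$. Hence
$$
\mathbb P\Big(\max_y\big(Z_y+\Delta(y)/L\big)>u\Big)\le\mathbb P(U>-\delta)+\sum_y\mathbb P\big(g_y>u,\ g_y>Bv_y/2\big). \tag{9}
$$

For $y\in\mathcal I$, let $E_y$ be the set of $\xi$ for which $-\delta<U\le0$ and $y$ is the first index attaining $U$. Translation by $\delta e_y$ raises the term of $y$ by $\delta$ and every other term by at most $\delta$. After the translation, $y$ is still the first maximizer and $U>0$. The sets $E_y+\delta e_y$ are therefore disjoint subsets of $\{U>0\}$. On $E_y$ we have $\langle e_y,\xi\rangle\le b_y\le B$, so
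$$
\frac{\varphi(\xi+\delta e_y)}{\varphi(\xi)}\ge e^{-\delta B-\delta^2/2}\ge e^{-5/8}>\frac12 .
$$
Summing over $y$ gives $\mathbb P(-\delta<U\le0)\le2\,\mathbb P(U>0)$. Thus $\mathbb P(U>-\delta)\le3\,\mathbb P(\max_yZ_y>u)$.

Now integrate (9) over $u>0$. The first term contributes at most $3s$. The second contributes
$$
\sum_y\mathbb E\big[g_y\mathbf 1\{g_y>Bv_y/2\}\big]\le KDe^{-B^2/8}=KDe^{-L/16}\le\eta .
$$
This proves (8). $\square$

Next, we bound the value of replicating a sequential experiment. Let $\mathcal F_t$ be generated by the internal randomness of a policy and its first $t$ observations. Let $s_t$ and $\Delta_t$ refer to the posterior given $\mathcal F_t$.

**Lemma B.2.** *Run any policy under $P$ until a stopping time $\tau\le T$, and let $n$ count its queries. Then*
$$
\mathbb E\,J(n/\sigma^2)\ge\frac rL-3\,\mathbb Es_\tau-\eta .
$$

*Proof.* Let $Q=Q(n/\sigma^2)$ and $m=\mathbb E[\xi\mid\mathcal F_\tau]$. By (6), given $\mathcal F_\tau$, the residual $\xi-m$ has law $\mathcal N(0,I-Q)$. Draw $\tilde m$ with law $\mathcal N(0,Q)$ given $(\mathcal F_\tau,\xi)$, and set
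$$
\tilde\xi=(\xi-m)+\tilde m,\qquad \tilde f=\mu+A\tilde\xi .
$$
Let $Y$ be the maximizer of $\tilde f$.

Given $\mathcal F_\tau$, the vector $\tilde\xi$ has law $\mathcal N(0,I)$. Thus $\tilde f\sim P$ is independent of $\mathcal F_\tau$. Since $\mathbb Em=0$, we obtain $\mathbb E[a_Y^\top m]=0$. Gaussian conditioning gives $\mathbb E[\tilde m\mid\tilde\xi,\mathcal F_\tau]=Q\tilde\xi$, so $\mathbb E[a_Y^\top\tilde m]=\mathbb E\operatorname{tr}(WQ)$. From $f(Y)=\max\tilde f+a_Y^\top m-a_Y^\top\tilde m$ we conclude that
$$
\mathbb E\operatorname{gap}(Y)=\mathbb E\,J(n/\sigma^2). \tag{10}
$$

For every $x$, we have $s_\tau+\Delta_\tau(x)=\mathbb E[\max f\mid\mathcal F_\tau]-\mu(x)-a_x^\top m$. Since $Y$ has the law of $x^*$,
$$
\mathbb E\big[s_\tau+\Delta_\tau(Y)\big]=\mathbb E\max f-\mathbb E\mu(x^*)=r. \tag{11}
$$
Apply Lemma B.1 to $Y$ conditionally on $\mathcal F_\tau$, and take expectations. By (10) and (11),
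$$
r\le\mathbb Es_\tau+L\big(2\,\mathbb Es_\tau+\eta+\mathbb E\,J(n/\sigma^2)\big).
$$
Since $L\ge1$, the claim follows. $\square$

A sequential policy may query an input many times after learning that it is good, and repeating those queries without that knowledge would be expensive. The next lemma stops the policy before this happens.

**Lemma B.3.** *Let $\pi$ be a policy and $V=\mathrm{BR}_T(\pi;P)$. If $r\ge4L\eta$ and $V\le Tr/(12L)$, then there is a random design $n$ with $\sum_xn_x\le T$ such that*
$$
\mathbb E\,J(n/\sigma^2)\ge\frac r{4L},\qquad
\mathbb E\sum_xn_x\big(r+\Delta(x)\big)\le49L^2V .
$$

*Proof.* Run $\pi$ under $P$. The query $x_{t+1}$ is $\mathcal F_t$-measurable. Put $G_t=\mathbb E[\operatorname{gap}(x_{t+1})\mid\mathcal F_t]$, so that $G_t\ge s_t$ and $\mathbb E\sum_{t=0}^{T-1}G_t=V$. Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ with
$$
49L^2G_t<r+\Delta(x_{t+1}),
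$$
and let $\tau=T$ if there is none. Let $n$ count the first $\tau$ queries. The bound on the cost follows from the definition of $\tau$.

Define $Y=x_{\tau+1}$ if $\tau<T$, and $Y=x^*$ otherwise. Put $\gamma=\mathbb E\operatorname{gap}(Y)=\mathbb E[G_\tau\mathbf 1\{\tau<T\}]$. The definition of $\tau$, Lemma B.1 and $s,\eta\le r$ give
$$
49L^2\gamma\le r+\mathbb E\Delta(Y)\le r+L(2s+\eta+\gamma)\le4Lr+L\gamma .
$$
Hence $\gamma\le r/(12L)$.

For the unstopped policy, $s_T\le\mathbb E[\operatorname{gap}(x_t)\mid\mathcal F_T]$ for every $t\le T$. Averaging over $t$ gives $\mathbb Es_T\le V/T$. Therefore
$$
\mathbb Es_\tau\le\gamma+V/T\le r/(6L).
$$
Lemma B.2 now yields $\mathbb E\,J(n/\sigma^2)\ge\frac rL-\frac r{2L}-\frac r{4L}=\frac r{4L}$. $\square$

We turn to Algorithm 1. For the analysis, let its iterations continue even after $T$ queries have been made, and count regret only for the first $T$ queries. Let $P_i$ be the posterior at the start of iteration $i$, so that $P_1=P_0$. Let $\mathcal R_i$ be the event that this iteration is reached, where $i=L^2+1$ denotes the final commitment.

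Fix a competing policy $\pi$, and write $V(P)=\mathrm{BR}_T(\pi;P)$ for the regret of a fresh run of $\pi$. This is the integral under $P$ of a fixed nonnegative function of $f$. The tower property therefore gives
$$
\mathbb E\big[V(P_i)\mathbf 1_{\mathcal R_i}\big]\le V(P_0). \tag{12}
$$
Also $V(P)\ge s(P)$, because the first query is independent of $f$.

In a given iteration, let $\zeta$ be the nuclear norm of $\widehat W-W$. Since $0\preceq Q(p)\preceq I$,
$$
|\hat r-r|\le\zeta,\qquad \big|\operatorname{tr}(\widehat WQ(p))-J(p)\big|\le\zeta\quad\text{for all }p. \tag{13}
$$
Each summand in step 2 has mean $W$ and expected squared Frobenius norm at most $KD^2$. Projection onto the positive semidefinite cone, which contains $W$, does not increase the Frobenius error. The nuclear norm is at most $\sqrt K$ times the Frobenius norm. By (7), conditionally on the earlier iterations,
$$
\mathbb E\zeta\le KD/\sqrt N\le\eta. \tag{14}
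$$

**Lemma B.4.** *For $i\le L^2$, the expected regret incurred in iteration $i$, including a commitment made in that iteration, is at most $106(1+\kappa)L^2V(P_0)+35L\varepsilon$.*

*Proof.* Condition on the earlier iterations and on $\widehat W$, and write $V=V(P_i)$. Let $\mathbb B_i$ be the accepted budget, or $T\hat r$ if the algorithm commits. In both cases $\mathbb B_i\le T\hat r$. A query at $x$ has conditional expected regret $s+\Delta(x)\le\hat r+\Delta(x)+\zeta$, and at most $T$ queries are counted. By (2) and (3), the conditional expected regret is at most $\mathbb B_i+T\zeta$. We bound $\mathbb B_i$ in three cases.

*Case 1: $r\le16L(\eta+\zeta)$.* Then $\mathbb B_i\le T(r+\zeta)\le17LT(\eta+\zeta)$.

In the other two cases $\eta,\zeta<r/(16L)$, and hence $0<\hat r\le17r/16$.

*Case 2: $r>16L(\eta+\zeta)$ and $V>Tr/(12L)$.* Then $\mathbb B_i\le T\hat r\le13LV$.

*Case 3: $r>16L(\eta+\zeta)$ and $V\le Tr/(12L)$.* Let $n$ be the random design of Lemma B.3, and put $p^\circ=\mathbb En/\sigma^2$. By concavity of $J$ and (13),
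$$
\operatorname{tr}\big(\widehat WQ(p^\circ)\big)\ge\frac r{4L}-\frac r{16L}\ge\frac{\hat r}{6L}.
$$
The cost $c^\circ$ of $p^\circ$ in the constraint of (2) satisfies
$$
c^\circ\le(1+\kappa)\cdot\tfrac{17}{16}\cdot49L^2V\le53(1+\kappa)L^2V .
$$
Since $\frac16-\frac1{24}=\frac18$, every budget of size at least $c^\circ$ passes the test in step 4. The budgets double from a value at most $\hat r$ up to $T\hat r$. If $c^\circ\le T\hat r$, it follows that $\mathbb B_i\le\max\{\hat r,2c^\circ\}$. If $c^\circ>T\hat r$, the same inequality is immediate. By Lemma B.1, $r\le3Ls+r/16$, so $\hat r\le4Ls\le4LV$. Hence $\mathbb B_i\le106(1+\kappa)L^2V$.

In all three cases,
$$
\mathbb B_i+T\zeta\le106(1+\kappa)L^2V+17LT(\eta+\zeta)+T\zeta .
$$
Take expectations and use (12), (14) and $T\eta=\varepsilon$. $\square$

The last lemma controls the commitment made after all iterations.

**Lemma B.5.** *The expected regret incurred after iteration $L^2$ is at most $17L\varepsilon$.*

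*Proof.* Suppose that iteration $i$ accepts $p$. By Lemmas A.1 and A.2 and by (13), the conditional expectation of $r(P_{i+1})$ is at most
$$
r-J(p)\le r-\frac{\hat r}{8L}+\zeta\le\Big(1-\frac1{8L}\Big)r+2\zeta .
$$
Thus $\rho_i=\mathbb E[r(P_i)\mathbf 1_{\mathcal R_i}]$ satisfies $\rho_{i+1}\le(1-\frac1{8L})\rho_i+2\eta$. Initially,
$$
\rho_1=\mathbb E\big[(a_{x^*}-a_{\hat x})^\top\xi\big]\le\sum_x\mathbb E\big|(a_x-a_{\hat x})^\top\xi\big|\le KD.
$$
By (7), $\rho_{L^2+1}\le KDe^{-L/8}+16L\eta\le17L\eta$. The final commitment makes at most $T$ queries, each with conditional expected regret $s\le r$. $\square$

**Regret.** Sum Lemma B.4 over the $L^2$ iterations, add Lemma B.5, and take the infimum over $\pi$. Since $35L^3+17L\le36L^3$, this gives the first bound of the theorem. If $\varepsilon\le s(P_0)$, then $\varepsilon\le\mathrm{OPT}_T$. As $L\ge12$, we get $36L^3\varepsilon\le3L^4\,\mathrm{OPT}_T$, which gives (4).

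**Batches and Running Time.** Each iteration uses at most one batch, and the final commitment uses one more. Apart from (2), every step consists of sampling and standard linear algebra. Write (2) in the variables $\bar n_x$ of (3). Then $p_xa_xa_x^\top=\bar n_xu_xu_x^\top$ with $\|u_x\|\le1$. The objective divided by $\hat r$ is concave, and its partial derivatives are
$$
u_x^\top(I-Q)\widehat W(I-Q)u_x/\hat r\in[0,1].
$$
The feasible set is a simplex contained in $\{\bar n\ge0:\sum_x\bar n_x\le T\}$. Projected gradient ascent therefore reaches accuracy $1/(24L)$ for the normalized objective in $O(KT^2L^2)$ steps. This completes the proof of Theorem 3.1. $\square$

## Appendix C. Proof of Theorem 4.1

Only two steps of Appendix B change. In Case 3 of Lemma B.4, use the law of the design from Lemma B.3 as the candidate in (5). Its value is at least $\hat r/(6L)$ by (13), and its cost is at most $\frac{17}{16}\cdot49L^2V\le53L^2V$. In Lemma B.5, an accepted $\nu$ satisfies $\mathbb E_{n\sim\nu}J(n/\sigma^2)\ge\hat r/(8L)-\zeta$ directly by (13), so Lemma A.2 is not needed. No other step involves $\kappa$. $\square$

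## Appendix D. Proof of Corollary 3.2

Let $[x]$ be a grid point nearest to $x$. Put $\omega=\sup_x|f(x)-f([x])|$ and $\Omega=\max f-\min f$. Dudley's entropy bound and Gaussian concentration give $\mathbb E\omega^2\le C'T^{-8}\log T\le C'T^{-6}$ and $\mathbb E\Omega^2\le C'$. The value of $C'$ may change from line to line.

Given a policy $\pi$ on the cube, define a grid policy that queries $[x]$ whenever $\pi$ requests $x$, and passes the response to $\pi$. For fixed $f$, the two laws of the transcript seen by $\pi$ have relative entropy at most $T\omega^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt T\omega/(2\sigma)$. The regret of the grid policy thus exceeds that of $\pi$ by at most
$$
T\omega+T^{3/2}\Omega\,\omega/(2\sigma).
$$
By Cauchy–Schwarz, the optimal Bayesian regret on the grid is at most $\mathrm{OPT}_T+C'/T$.

Apply (4) on the grid, where $\kappa\le\sigma^{-2}$ and $L=O(d\alpha^{-1}\log T)$. If $D=0$ on the grid, every policy has zero regret there. Finally, measuring regret against the maximum over the cube adds at most $T\,\mathbb E\omega\le C'/T$. $\square$

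## Appendix E. Proofs for Sec. 5

Suppose that $\theta$ is observed with Gaussian noise of precision $v$, and a sign $z\in\{\pm1\}$ is then chosen. The posterior mean of $\theta$ has law $\mathcal N(0,v/(1+v))$, so the smallest possible value of $\mathbb E[|\theta|-z\theta]$ is
$$
\ell(v)=\sqrt{2/\pi}\,\Big(1-\sqrt{v/(1+v)}\Big).
$$
This function is decreasing, with $\ell(1)>1/5$ and $\ell(v)\le1/(1+v)$.

*Proof of Proposition 5.1.* Consider the policy that queries input 3 exactly $n=\lceil T^{1/4}\rceil$ times and then chooses whichever of inputs 1 and 2 has the larger posterior mean. Each of the first $n$ queries costs $O(\sqrt{\log T})$. Each later query costs at most $\ell(n)/\sqrt T+\mathbb E(\theta-2\sqrt{\log T})_+\le1/(n\sqrt T)+T^{-2}$. This proves the bound on $\mathrm{OPT}_T$.

A policy confined to inputs 1 and 2 gathers precision at most $1$ in $T$ queries. Its expected regret against the better of these two inputs is therefore at least $\sqrt T\,\ell(1)\ge\sqrt T/5$.

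Each TS query has the same marginal law as $x^*$, and $\mathbb P(x^*=3)\le\mathbb P(\theta\ge2\sqrt{\log T})\le T^{-2}$. The event $E$ that TS ever queries input 3 thus has probability at most $1/T$. Consider the confined policy that follows TS until TS first requests input 3, and uses input 1 from then on. It agrees with TS outside $E$. The event $E$ contributes at most $2\sqrt T\,\mathbb E[|\theta|\mathbf 1_E]\le2$ to its regret against inputs 1 and 2. Hence TS has regret at least $\sqrt T/5-2$. $\square$

*Proof of Proposition 5.2.* Up to a known sign, every query returns an independent $\mathcal N(\theta,1)$ observation. The greedy policy has regret $\sum_{t=0}^{T-1}\ell(t)=O(\log T)$.

Let $q=\lfloor T^{1/M}\rfloor\ge2$, and let $0=t_0\le t_1\le\dots\le t_M=T$ be the random endpoints of the batches. Since $t_0<q^0$ and $t_M\ge q^M$, some $j$ satisfies $t_{j-1}<q^{j-1}$ and $t_j\ge q^j$. Hence there are a fixed $j$ and a fixed input for which the following event $E$ has probability at least $1/(2M)$ when $\theta=0$: these two inequalities hold, and the input is used in at least half of the rounds in $(q^{j-1},q^j]$.

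The event $E$ is determined by the first $q^{j-1}$ observations and the internal randomness. Put $\theta_0=1/(2Mq^{(j-1)/2})$. For $|\theta|\le\theta_0$, Pinsker's inequality gives $\mathbb P_\theta(E)\ge1/(4M)$. If the sign of $\theta$ makes the input suboptimal, the regret on $E$ is at least $2|\theta|\cdot q^j/4$. The prior density on $[-\theta_0,\theta_0]$ is at least $\varphi(1/2)$, so the Bayesian regret is at least
$$
\varphi(1/2)\int_0^{\theta_0}\frac{\theta\,q^j}{8M}\,d\theta=\frac{\varphi(1/2)\,q}{64M^3}.
$$
Since $q\ge T^{1/M}/2$, the claim follows. $\square$
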